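# Minimal bias and sensitivity of monotone risk measurement procedures

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cont, Deguest and Scandolo showed that historical Value at Risk (VaR) is more robust than the usual estimators of Expected Shortfall (ES). We ask how robust any procedure can be if it is monotone, meaning that larger losses in the data never lower the reported risk.

Suppose the loss density $f$ has a convex reciprocal. Among monotone, cash invariant and positively homogeneous procedures reporting the same risk at $f$, historical VaR has the least worst-case bias over every Prohorov ball of radius below its breakdown point. This property essentially characterizes VaR, and it holds at all levels only if $1/f$ is convex.

We then require consistency for $\mathrm{ES}_\alpha$ on the Cornish–Fisher model with $2m$ parameters. An average of $m$ historical VaRs, given by a Gauss quadrature rule, has exactly the least bias among monotone procedures. This holds for all sufficiently small fractions of gross errors, on an explicit part of the model that has nonempty interior and contains the Gaussian laws. At the standard Gaussian law, the least sensitivity is asymptotic to $(4/\alpha)\sqrt{m/3}$. The best breakdown point is exponentially small in $m$, whereas without monotonicity it can approach $1/2$.

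Keywords: minimax bias, monotone estimators, Value at Risk, expected shortfall, Gauss quadrature.

## 1 Introduction

A reported risk figure depends on an estimation method as well as on a risk measure. Cont, Deguest and Scandolo [5] studied the two together. They found a conflict between subadditivity and robustness, and compared six procedures, of which only historical VaR has bounded sensitivity. That bound is of order $1/f$ at a tail quantile, so it is large. One may hope that some other procedure would report the same risk with much less sensitivity.

Later work has graded the robustness of convex risk measures [14], extended the negative result [14, 17], argued for quantiles on axiomatic grounds [13], and characterized coherent estimators [1]. Bartl and Eckstein [2] construct an accurate ES estimator that tolerates some corrupted data. These results do not identify the most robust procedure once subadditivity is given up and the other coherence axioms are kept.

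We solve this problem in two settings. In a location-scale model with $1/f$ convex, historical VaR cannot be improved (Theorems 1 and 2). In Cornish–Fisher models, which add skewness, kurtosis and higher shape parameters, a single VaR is no longer consistent for ES. Its place is taken by a Gauss quadrature of VaRs, which is exactly optimal for small contamination at the laws we call admissible (Theorem 3). We then compute the cost of adding parameters (Theorems 4 and 5). The competing procedures need not be linear in the quantiles, or differentiable.

The closest results belong to robust statistics. Huber [10] proved that the median has minimax bias in symmetric unimodal location models, and Rychlik and Zieliński [16] treated asymmetric ones. The scale is known there, so a tail risk is a central quantile plus a constant. Bassett [3] showed that monotonicity and equivariance single out the median among estimators with 50% breakdown; our uniqueness argument in Theorem 1 is of the same kind. The lower bounds of [6, 9] compare model laws whose neighbourhoods overlap. We replace overlap by stochastic domination, which gives much larger bounds in the tail. Lower bounds on empirical sensitivity for mean estimation appear in [11].

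Approximating ES by a few VaRs is an established idea [7], as is matching it with a single VaR [15]. Our tools are also classical: convex transformations of laws [19], the Markov–Krein extremal property of Gauss rules [12], and Freud's method for recurrence coefficients [8]. We are not aware of an earlier use of them to prove these optimality statements.

Section 2 sets up the problem. Section 3 treats VaR, and Section 4 treats Cornish–Fisher models. Section 5 lets the number of parameters grow. Section 6 gives numerical values, and Section 7 discusses the results.

## 2 Risk measurement procedures

### 2.1 Notations

Losses are counted positively, which reverses the sign convention of [5]. Let $\mathcal D$ be the set of distribution functions on $\mathbb R$, and let $Q_G(u)=\inf\{x:G(x)\ge u\}$. We write $G\preceq G'$ if $Q_G\le Q_{G'}$. If $X\sim G$, then $G_{a,b}$ is the law of $aX+b$. Throughout, $Z$ is standard Gaussian, with distribution function $\Phi$ and density $\varphi$.

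A law $F$ is *regular* if it has a density $f$ that is positive and continuous on an open interval $I$ and zero elsewhere. We abbreviate $Q_F$ to $Q$.

For a probability measure $\mu$ on $(0,1)$, put
$$\rho_\mu(G)=\int Q_G\,d\mu, \tag{1}$$
with the value $+\infty$ if the positive part is not integrable. The choice $\mu=\delta_{1-\alpha}$ gives $\mathrm{VaR}_\alpha$. The uniform law on $(1-\alpha,1)$ gives $\mathrm{ES}_\alpha$.

### 2.2 Monotone procedures

**Definition 1.** A map $\rho:\mathcal D\to[-\infty,\infty]$ is *monotone* if $G\preceq G'$ implies $\rho(G)\le\rho(G')$. It is *equivariant* if $\rho(G_{a,b})=a\rho(G)+b$ for $a>0$ and $b\in\mathbb R$. It is *consistent* for $\rho_\mu$ on $\mathcal C\subset\mathcal D$ if $\rho=\rho_\mu$ on $\mathcal C$.

Likewise, a measurable estimator $\widehat\rho_n:\mathbb R^n\to\mathbb R$ is monotone if it is nondecreasing in each observation. It is equivariant if $\widehat\rho_n(a\mathbf x+b)=a\widehat\rho_n(\mathbf x)+b$ for $a>0$ and $b\in\mathbb R$.

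Definition 1 covers every sequence of monotone estimators. Let $\rho_n(G)$ be the lower median of $\widehat\rho_n$ under independent sampling from $G$. Writing the observations as $Q_G(U_i)$, with $U_i$ uniform, shows that $\rho_n$ is monotone. It is equivariant if $\widehat\rho_n$ is. Both properties pass to $\liminf\rho_n$ and $\limsup\rho_n$, each of which extends the effective risk measure of [5] to all of $\mathcal D$.

The *reflection* $\check\rho(G)=-\rho(G_{-1,0})$ also preserves both properties. We use it to pass from upward to downward bias.

### 2.3 Bias and sensitivity

Let $B_\varepsilon(F)$ be the closed Prohorov ball of radius $\varepsilon$, and let
$$N_\varepsilon(F)=\{(1-\varepsilon)F+\varepsilon H:H\in\mathcal D\}$$
be the gross-error neighbourhood. The definitions give
$$Q(u-\varepsilon)-\varepsilon\le Q_G(u)\le Q(u+\varepsilon)+\varepsilon,\qquad G\in B_\varepsilon(F), \tag{2}$$
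$$Q\Big(\frac{u-\varepsilon}{1-\varepsilon}\Big)\le Q_G(u)\le Q\Big(\frac{u}{1-\varepsilon}\Big),\qquad G\in N_\varepsilon(F). \tag{3}$$
Each inequality holds when the argument of $Q$ lies in $(0,1)$.

**Definition 2.** If $\rho(F)$ is finite, the upper and lower *biases* and *sensitivities* of $\rho$ at $F$ are
$$b^+(\varepsilon)=\sup_{N_\varepsilon(F)}\rho-\rho(F),\qquad b^-(\varepsilon)=\rho(F)-\inf_{N_\varepsilon(F)}\rho,\qquad \gamma^\pm=\liminf_{\varepsilon\downarrow0}\frac{b^\pm(\varepsilon)}{\varepsilon}.$$

Suppose $F$ is regular and $\mu$ has compact support in $(0,1)$. For small $\varepsilon$, each bound in (3) is attained on the whole support of $\mu$ by one fixed distant outlier. Hence $\rho_\mu$ has
$$\gamma^+=\int\frac{u}{f(Q(u))}\,\mu(du),\qquad \gamma^-=\int\frac{1-u}{f(Q(u))}\,\mu(du). \tag{4}$$
These equal $\sup_zS(z)$ and $-\inf_zS(z)$, where $S$ is the sensitivity function of [5]. For general $\rho$, Definition 2 takes the worst contamination before the limit, as in [9].

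**Lemma 1.** *Let $\rho$ be monotone, $F,G\in\mathcal D$ and $0<\varepsilon<1$.*

1. *If $Q_G(u)\le Q(u+\varepsilon)+\varepsilon$ for all $u<1-\varepsilon$, then $\sup_{B_\varepsilon(F)}\rho\ge\rho(G)$.*
2. *If $Q_G(u)\le Q(u/(1-\varepsilon))$ for all $u<1-\varepsilon$, then $\sup_{N_\varepsilon(F)}\rho\ge\rho(G)$.*

*Proof.* Let $U$ be uniform. On $\{U<1-\varepsilon\}$, let $Y$ be the right side of the assumed inequality at $u=U$. Elsewhere let $Y=Q_G(U)$. Then $Y\ge Q_G(U)$, so the law of $Y$ has risk at least $\rho(G)$.

In case 2, this law belongs to $N_\varepsilon(F)$. In case 1, the variable $X=Q((U+\varepsilon)\bmod 1)$ has law $F$, and $\mathbb P(|X-Y|>\varepsilon)\le\varepsilon$. So the law of $Y$ belongs to $B_\varepsilon(F)$. □

The law $G$ itself need not lie in the neighbourhood. We will choose it in the model, where $\rho$ is known.

## 3 Optimality of historical VaR

### 3.1 Worst-case bias

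**Lemma 2.** *Let $v>0$ be convex on an open interval, let $\Lambda'=1/v$, and let $t>0$. Then $T=\Lambda^{-1}(\Lambda+t)$ is convex, with $T'>0$, on the interval where it is defined.*

*Proof.* We have $T(x)>x$ and $T'(x)=v(T(x))/v(x)>0$. Thus $\log T'$ is locally Lipschitz, and almost everywhere
$$(\log T')'(x)=\frac{v'(T(x))-v'(x)}{v(x)}\ge0.\qquad\square$$

**Theorem 1.** *Let $F$ be regular, $c\in I$ and $p=F(c)$. Let $\rho$ be monotone, with $\rho(F_{a,b})=ac+b$ for all $a>0$ and $b\in\mathbb R$.*

1. *If $1/f$ is convex, then*
$$\sup_{B_\varepsilon(F)}\rho\ge Q(p+\varepsilon)+\varepsilon\quad(\varepsilon<1-p),\qquad \inf_{B_\varepsilon(F)}\rho\le Q(p-\varepsilon)-\varepsilon\quad(\varepsilon<p). \tag{5}$$
2. *If $F/f$, respectively $(1-F)/f$, is convex, then*
$$\sup_{N_\varepsilon(F)}\rho\ge Q\Big(\frac p{1-\varepsilon}\Big)\quad(\varepsilon<1-p),\quad\text{respectively}\quad \inf_{N_\varepsilon(F)}\rho\le Q\Big(\frac{p-\varepsilon}{1-\varepsilon}\Big)\quad(\varepsilon<p). \tag{6}$$
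3. *$\mathrm{VaR}_{1-p}$ attains these bounds. If an equivariant $\rho$ attains both bounds in (5) for all the stated $\varepsilon$, then $Q_G(p)\le\rho(G)\le Q_G(p+)$ for every $G\in\mathcal D$.*
4. *If one of the three convexity assumptions fails, the corresponding bounds fail for some $c$, some weighted average $\rho$ of two VaRs with $\rho(F)=c$, and all small $\varepsilon$.*

*Proof.* 1. Apply Lemma 2 with $\Lambda=F$. The map $T(x)=Q(F(x)+\varepsilon)$ is convex on $\{x\in I:F(x)<1-\varepsilon\}$. Its tangent $\ell$ at $c$ has positive slope and lies below $T$.

Let $G$ be the law of $\ell(X)+\varepsilon$, where $X\sim F$. For $u<1-\varepsilon$,
$$Q_G(u)=\ell(Q(u))+\varepsilon\le Q(u+\varepsilon)+\varepsilon.$$
Also $\rho(G)=\ell(c)+\varepsilon=Q(p+\varepsilon)+\varepsilon$. Lemma 1 gives the first bound, and reflection gives the second.

2. Take $\Lambda=\log F$ and $t=-\log(1-\varepsilon)$, so that $T(x)=Q(F(x)/(1-\varepsilon))$. Argue as before with the law of $\ell(X)$ and the second part of Lemma 1.

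3. Attainment follows from (2) and (3). For uniqueness, fix $G$ and a point $x$ with $G(x)>p$. Choose $\varepsilon\in(0,1-p)$ with $1-\varepsilon\le G(x)$.

Let $Y\sim G$ and $k>0$. All quantiles of $k(Y-x)+Q(\varepsilon)$ below level $1-\varepsilon$ are at most $Q(\varepsilon)$. By Lemma 1,
$$k(\rho(G)-x)+Q(\varepsilon)\le\sup_{B_\varepsilon(F)}\rho<\infty.$$
Letting $k\to\infty$ gives $\rho(G)\le x$. Hence $\rho(G)\le Q_G(p+)$, and reflection gives $\rho(G)\ge Q_G(p)$.

4. Let $v$ be the ratio that is not convex. Choose $x_1,x_2\in I$, $\lambda\in(0,1)$ and $c=\lambda x_1+(1-\lambda)x_2$ with
$$\lambda v(x_1)+(1-\lambda)v(x_2)<v(c).$$
Put $\rho(G)=\lambda Q_G(F(x_1))+(1-\lambda)Q_G(F(x_2))$. At level $u=F(x)$, the relevant bound in (2) differs from $x$ by $\varepsilon(1+v(x))+o(\varepsilon)$. The relevant bound in (3) differs from $x$ by $\varepsilon v(x)+o(\varepsilon)$. Averaging over $x_1,x_2$ and comparing with $x=c$ proves the claim. □

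**Example 3.1.** The function $1/f$ is convex for all log-concave densities, and for Student and Pareto densities of any tail index.

For the Laplace law, $F/f=\max(1,2e^x-1)$. For the Gaussian law, $F/f$ is
$$R(z):=\frac{\Phi(z)}{\varphi(z)}=\int_0^\infty e^{sz-s^2/2}\,ds, \tag{7}$$
all of whose derivatives are positive. By symmetry, all three assumptions hold in both parametric models of [5].

**Corollary 1.** *Let $F$ be Gaussian or Laplace, and define $\beta$ by $\mathrm{VaR}_\beta(F)=\mathrm{ES}_\alpha(F)$. Among monotone procedures consistent for $\mathrm{ES}_\alpha$ on the location-scale family of $F$, historical $\mathrm{VaR}_\beta$ minimizes $b^+(\varepsilon)$ for every $\varepsilon<\beta$ and $b^-(\varepsilon)$ for every $\varepsilon<1-\beta$.*

### 3.2 Empirical sensitivity

There is also an exact inequality at each sample size. Let $X_1,\dots,X_n$ be independent with regular law $F$. The oscillation over $I$ of the empirical sensitivity function of [5, Section 5] is
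$$W_n=n\Big(\sup_{z\in I}\widehat\rho_n(X_1,\dots,X_{n-1},z)-\inf_{z\in I}\widehat\rho_n(X_1,\dots,X_{n-1},z)\Big).$$

**Theorem 2.** *Suppose $1/f$ is convex. If $\widehat\rho_n$ is monotone, equivariant and invariant under permutations, then*
$$\mathbb E\,W_n\ge\mathbb E\,\frac1{f(\widehat\rho_n(X_1,\dots,X_n))}.$$
*Equality holds for every order statistic. If $1/f$ is strictly convex and the right side is finite, it holds only for order statistics.*

*Proof.* Monotonicity and equivariance make $\widehat\rho_n$ Lipschitz for the maximum norm, with values between $\min_i x_i$ and $\max_i x_i$. It is therefore differentiable almost everywhere. Monotonicity, cash invariance and Euler's identity show that its gradient $(g_i)$ satisfies
$$g_i\ge0,\qquad \sum_i g_i=1,\qquad \sum_i g_i(\mathbf x)x_i=\widehat\rho_n(\mathbf x).$$
By Fubini's theorem and symmetry,
$$\mathbb E\,W_n=n\,\mathbb E\int_I g_n(X_1,\dots,X_{n-1},z)\,dz=\mathbb E\sum_i\frac{g_i(\mathbf X)}{f(X_i)}.$$
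Jensen's inequality gives the bound. The gradient of an order statistic is almost everywhere a coordinate vector, which gives equality.

Under the last assumptions, equality forces $\widehat\rho_n(\mathbf x)\in\{x_1,\dots,x_n\}$ almost everywhere on $I^n$, hence everywhere on $I^n$ by continuity. On the connected set $\{x_1<\dots<x_n\}\cap I^n$, the selected index is constant. Symmetry, continuity and equivariance extend the conclusion to $\mathbb R^n$. □

In particular, if such estimators converge in probability to $c\in I$, then $\liminf\mathbb E\,W_n\ge1/f(c)$ by Fatou's lemma. This is the oscillation of the sensitivity function of historical VaR found in [5, Proposition 5].

## 4 Optimal procedures in Cornish–Fisher models

### 4.1 The quadrature estimator

For $m\ge1$, define the Cornish–Fisher model with $2m$ parameters by
$$\mathcal C_m=\{\text{law of }P(Z):\ P\text{ a nondecreasing polynomial of degree at most }2m-1\}.$$
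The model $\mathcal C_1$ is Gaussian. The cubic model $\mathcal C_2$ is the usual quantile correction for skewness and kurtosis [4].

Fix a target $\rho_\mu$, and let $\nu$ be the image of $\mu$ under $\Phi^{-1}$. We assume that $\nu$ has infinite support and moments of all orders. This holds for ES and for the weighted VaR of [5]. The target risk of $P(Z)$ is $\int P\,d\nu$.

Let $z_1<\dots<z_m$ be the zeros of the orthogonal polynomial of degree $m$ for $\nu$. Gauss quadrature [18, Section 3.4] provides weights $w_j>0$ with
$$\int P\,d\nu=\sum_{j=1}^m w_jP(z_j)\qquad\text{whenever }\deg P\le2m-1. \tag{8}$$

**Definition 3.** Put $u_j=\Phi(z_j)$. The *quadrature risk measure* is
$$\rho_m^\star(G)=\sum_{j=1}^m w_jQ_G(u_j).$$

It is monotone and equivariant, and by (8) it is consistent for $\rho_\mu$ on all of $\mathcal C_m$. Its historical estimator averages $m$ order statistics and requires no parameter fitting. It is weakly continuous wherever these $m$ quantiles are unique, so the estimator is qualitatively robust there by Hampel's theorem [10].

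We use two standard interpolation facts. Suppose $h$ has degree less than $k$ and interpolates a smooth function $g$ at $y_1,\dots,y_k$, with derivatives matched at repeated points. Then
$$g(z)-h(z)=\frac{g^{(k)}(\xi)}{k!}\prod_{i=1}^k(z-y_i) \tag{9}$$
for some $\xi$ in the convex hull of $z,y_1,\dots,y_k$. Also, the coefficients of $h$ in Newton's form are $g^{(i)}(\xi_i)/i!$ for suitable points $\xi_i$, $0\le i<k$.

The *Hermite interpolant* will always mean the one at $z_1,z_1,\dots,z_m,z_m$.

### 4.2 Exact optimality

**Definition 4.** A polynomial $P$ is *admissible* if $P(z)=\mathbb E\,\tilde P(z+Z)$ for a nonconstant nondecreasing polynomial $\tilde P$ of degree at most $2m-1$. We then also call the law of $P(Z)$ admissible.

For admissible $P$, the polynomial $P'$ is positive everywhere, so $\inf P'>0$. The map $\tilde P\mapsto P$ is a linear bijection. Admissible polynomials therefore form a set with nonempty interior, and this set contains all increasing affine maps.

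**Example 4.1.** A nonconstant cubic $a_0+a_1z+a_2z^2+a_3z^3$ is admissible exactly when
$$a_1\ge3a_3\ge0,\qquad a_2^2\le3a_3(a_1-3a_3).$$
The symmetric cases cover kurtosis from $3$ to about $16.6$.

**Lemma 3.** *If $P$ is admissible, then $(P'R)^{(k)}>0$ on $\mathbb R$ for all $k\ge2m-2$.*

*Proof.* Let $q=\tilde P'$, which is nonnegative and not identically zero. Expand in the Hermite polynomials orthogonal for $\varphi$:
$$q(z+y)=\sum_{i=0}^{2m-2}c_i(z)He_i(y).$$
Here $c_0=P'$ and $\deg c_i\le2m-2-i$. Since $(He_{i-1}\varphi)'=-He_i\varphi$,
$$\int_0^\infty q(s)e^{sz-s^2/2}\,ds=\frac1{\varphi(z)}\int_{-z}^\infty q(z+y)\varphi(y)\,dy=P'(z)R(z)+\sum_{i\ge1}c_i(z)He_{i-1}(-z).$$
The last sum has degree at most $2m-3$, and is empty if $m=1$. Every derivative of the left side is positive. □

**Theorem 3.** *Let $F\in\mathcal C_m$ be admissible. There is $\varepsilon_0>0$, depending only on $F$, $m$ and $\mu$, with the following property. For every monotone $\rho$ consistent for $\rho_\mu$ on $\mathcal C_m$, and every $0<\varepsilon\le\varepsilon_0$,*
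$$\sup_{N_\varepsilon(F)}\rho\ge\sum_jw_j\,Q\Big(\frac{u_j}{1-\varepsilon}\Big),\qquad \inf_{N_\varepsilon(F)}\rho\le\sum_jw_j\,Q\Big(\frac{u_j-\varepsilon}{1-\varepsilon}\Big). \tag{10}$$
*Both are equalities for $\rho_m^\star$. Thus $\rho_m^\star$ simultaneously minimizes $b^+(\varepsilon)$, $b^-(\varepsilon)$, $\gamma^+$ and $\gamma^-$. Among consistent risk measures of the form (1), it is the only minimizer of $\gamma^+$.*

*Proof.* Let $F$ be the law of $P(Z)$, with $P$ admissible, and put $\kappa=\inf P'>0$ and $v=P'R$. For $z<\zeta_\varepsilon:=\Phi^{-1}(1-\varepsilon)$, define
$$T_\varepsilon(z)=\Phi^{-1}\Big(\frac{\Phi(z)}{1-\varepsilon}\Big),\qquad D_\varepsilon(z)=\frac{P(T_\varepsilon(z))-P(z)}{\varepsilon}.$$
We have $\partial_\varepsilon T_\varepsilon(z)=R(T_\varepsilon(z))/(1-\varepsilon)\ge R(z)$. Therefore
$$D_\varepsilon\ge\kappa R\quad\text{on }(-\infty,\zeta_\varepsilon). \tag{11}$$
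The map $(\varepsilon,z)\mapsto P(T_\varepsilon(z))$ is smooth near $\{0\}\times\mathbb R$. So $D_\varepsilon\to v$ locally uniformly, together with all derivatives.

Let $h_\varepsilon$ and $h$ be the Hermite interpolants of $D_\varepsilon$ and $v$. The coefficients of $h_\varepsilon$ converge to those of $h$. By Lemma 3, the coefficient of $z^{2m-1}$ in $h$ is positive.

*Step 1: $h_\varepsilon\le D_\varepsilon$ on $(-\infty,\zeta_\varepsilon)$ for small $\varepsilon$.* The degree $2m-1$ is odd, and $R$ grows faster than any polynomial at $+\infty$. Hence there is $L>\max_j|z_j|$ such that, for all small $\varepsilon$,
$$h_\varepsilon\le0\ \text{ on }(-\infty,-L],\qquad h_\varepsilon\le\kappa R\ \text{ on }[L,\infty).$$
With (11), this proves the claim outside $[-L,L]$. For small $\varepsilon$ we also have $\zeta_\varepsilon>L$ and, by Lemma 3, $D_\varepsilon^{(2m)}>0$ on $[-L,L]$. Formula (9) proves the claim there.

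*Step 2: $P_\varepsilon=P+\varepsilon h_\varepsilon$ is increasing for small $\varepsilon$.* The polynomials $h_\varepsilon'$ have even degree and bounded coefficients. Their leading coefficients are bounded below by a positive constant. Thus $h_\varepsilon'\ge-C$ on $\mathbb R$, with $C$ independent of small $\varepsilon$. It follows that $P_\varepsilon'\ge\kappa-C\varepsilon>0$.

*Step 3: the bounds.* Let $G\in\mathcal C_m$ be the law of $P_\varepsilon(Z)$. Step 1 gives $P_\varepsilon\le P\circ T_\varepsilon$, with equality at the nodes. In particular, $Q_G(u)\le Q(u/(1-\varepsilon))$ for $u<1-\varepsilon$. Lemma 1, consistency and (8) yield
$$\sup_{N_\varepsilon(F)}\rho\ge\rho(G)=\sum_jw_jP_\varepsilon(z_j)=\sum_jw_j\,Q\Big(\frac{u_j}{1-\varepsilon}\Big).$$
None of the restrictions on $\varepsilon$ involved $\rho$.

Reflection replaces $P(z)$ by $-P(-z)$, which is again admissible. It also reflects $\nu$ and its quadrature rule. This gives the second bound. By (3), $\rho_m^\star$ attains both.

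*Step 4: uniqueness.* Let $\rho_{\mu'}$ be consistent, and let $\nu'$ be the image of $\mu'$ under $\Phi^{-1}$. Nondecreasing polynomials span the polynomials of degree at most $2m-1$. So $\nu'$ and $\nu$ have the same moments up to that order.

For $y\ge0$, the quantile function of $(1-\varepsilon)F+\varepsilon\delta_y$ is at least $\min(Q,0)$. As $y\to\infty$, it increases to $Q(u/(1-\varepsilon))$ for $u<1-\varepsilon$, and to $+\infty$ otherwise. Set $D_\varepsilon=+\infty$ on $[\zeta_\varepsilon,\infty)$. Monotone convergence gives $b^+(\varepsilon)/\varepsilon\ge\int D_\varepsilon\,d\nu'$. By Fatou's lemma,
$$\gamma^+\ge\int v\,d\nu'=\sum_jw_jv(z_j)+\int(v-h)\,d\nu'.$$
The sum is the sensitivity of $\rho_m^\star$. By (9) and Lemma 3, $v-h$ is positive except at the nodes. A minimizer is therefore supported on the nodes, and its moments determine its weights. □

**Remark 1.** For $F=\Phi$, a given $\varepsilon<1-u_m$ can be tested directly. Differentiate $\partial_\varepsilon T_\varepsilon=R(T_\varepsilon)/(1-\varepsilon)$ repeatedly in $z$. All derivatives of $R$ are positive, so induction gives $T_\varepsilon^{(k)}\ge0$ for every $k\ge1$. Step 1 then follows from (9) alone. The first bound in (10) thus holds whenever the Hermite interpolant of $T_\varepsilon$ is nondecreasing.

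## 5 The cost of additional parameters

The target is now $\mathrm{ES}_\alpha$, with $0<\alpha<1$. Put $a=\Phi^{-1}(1-\alpha)$, so that $\nu$ has density $\varphi/\alpha$ on $(a,\infty)$. By Theorem 3 and (4), the least upper sensitivity at $\Phi$ of a monotone procedure consistent on $\mathcal C_m$ is
$$\gamma_m=\sum_{j=1}^mw_jR(z_j).$$

### 5.1 Sensitivity

We first locate the largest node $z_m$ of the $m$-point rule. Asymptotics of this kind are classical; we give a proof by Freud's method [8].

**Lemma 4.** *For fixed $\alpha$, $z_m\sim4\sqrt{m/3}$ as $m\to\infty$.*

*Proof.* Let $p_n$ be orthonormal for $\omega(y)=\varphi(y+a)/\alpha$ on $(0,\infty)$, with
$$yp_n=A_{n+1}p_{n+1}+B_np_n+A_np_{n-1},\qquad A_n,B_n>0.$$
Integrate the derivatives of $yp_n^2\omega$, $p_n^2\omega$ and $p_np_{n-1}\omega$, using $\omega'=-(y+a)\omega$. For $n\ge1$ this gives
$$A_n^2+A_{n+1}^2+B_n^2+aB_n=2n+1,$$
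$$\omega(0)p_n(0)^2=B_n+a,\qquad \omega(0)p_n(0)p_{n-1}(0)=A_n-n/A_n.$$
Put $s_n=A_n^2/n$ and $\beta_n=B_n/\sqrt n$. These sequences are bounded by the first identity, and
$$\beta_n^2=2-s_n-s_{n+1}+o(1),\qquad (1-s_n)^2=s_n\beta_n\beta_{n-1}+o(1). \tag{12}$$

Let $\underline s$ and $\overline s$ be the lower and upper limits of $s_n$. Cauchy–Schwarz gives $A_n^2\le B_nB_{n-1}$. Hence $(1-s_n)^2\ge s_n^2+o(1)$, so $\overline s\le1/2$. Passing to subsequences in (12) gives
$$(1-\overline s)^2\ge2\overline s(1-\overline s),\qquad (1-\underline s)^2\le2\underline s(1-\underline s).$$
Thus $\overline s\le1/3\le\underline s$. Consequently $A_n\sim\sqrt{n/3}$ and $B_n\sim2\sqrt{n/3}$.

Now $z_m-a$ is the largest eigenvalue of the symmetric tridiagonal matrix with diagonal $B_0,\dots,B_{m-1}$ and off-diagonal $A_1,\dots,A_{m-1}$. Its row sums are at most $(4+o(1))\sqrt{m/3}$. For fixed $K$, the indicator of the last $K$ coordinates has Rayleigh quotient $(4-2/K+o(1))\sqrt{m/3}$. Let $K\to\infty$. □

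**Theorem 4.** *For every $m\ge1$,*
$$\int_a^{z_m}\Phi(z)\,dz\le\alpha\gamma_m\le z_m+\sqrt{\pi/2}.$$
*For fixed $\alpha$, it follows that*
$$\gamma_m\sim\frac4\alpha\sqrt{\frac m3}\qquad(m\to\infty).$$

*Proof.* Let $g$, of degree at most $2m-2$, interpolate $R$ twice at each of $z_1,\dots,z_{m-1}$ and once at $z_m$. By (7) and (9), $g\ge R$ on $(-\infty,z_m]$. Its Newton coefficients are positive, so $g\ge0$ on $[z_m,\infty)$. Therefore
$$\gamma_m=\int g\,d\nu\ge\int_a^{z_m}R\,d\nu=\frac1\alpha\int_a^{z_m}\Phi(z)\,dz.$$

For the upper bound, put $M(s)=\sum_jw_je^{sz_j}$. The Hermite interpolant of $z\mapsto e^{sz}$ lies below that function. So (8) gives
$$M(s)\le\int e^{sz}\,\nu(dz)\le e^{s^2/2}/\alpha.$$
For $s\ge z_m$, we have the better bound
$$M(s)\le M(z_m)e^{(s-z_m)z_m}\le e^{s^2/2-(s-z_m)^2/2}/\alpha.$$
By (7), $\gamma_m=\int_0^\infty M(s)e^{-s^2/2}\,ds$. Since $z_m\ge\int z\,d\nu>0$, we may split this integral at $z_m$, which gives the upper bound. Lemma 4 gives the asymptotic formula. □

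### 5.2 Breakdown

**Theorem 5.** *Fix $\alpha$. For all sufficiently large $m$, the following hold at every $F\in\mathcal C_m$.*

1. *Every monotone $\rho$ consistent for $\mathrm{ES}_\alpha$ on $\mathcal C_m$ has $b^+(e^{-m/8})=\infty$.*
2. *The quadrature risk measure has $b^\pm(e^{-3m})<\infty$.*

*Proof.* Put $y=\sqrt m/2$ and $d=2m-1$. For large $m$, keeping only the interval $[3y,3y+1]$ in the positive part gives
$$\alpha\int(z-y)^d\,\nu(dz)\ge(2y)^d\varphi(3y+1)-(y+|a|)^d.$$
The logarithm of the ratio of the two terms is $(2\log2-9/8)m+O(\sqrt m)$. So the integral is positive for large $m$.

Let $F$ be the law of $P(Z)$, with $P$ nondecreasing. For $k>0$, let $G_k\in\mathcal C_m$ be the law of $P(Z)+k(Z-y)^d$. Then $\rho(G_k)=\mathrm{ES}_\alpha(G_k)\to\infty$, while $Q_{G_k}\le Q$ on $(0,\Phi(y))$. Since $1-\Phi(y)\le e^{-m/8}$, Lemma 1 proves part 1.

By Lemma 4, $1-u_m=e^{-(8/3+o(1))m}$. Also $u_1>1-\alpha$. Part 2 follows from (3). □

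### 5.3 Procedures that are not monotone

The next construction shows how much these bounds depend on monotonicity.

**Proposition 1.** *Fix $m\ge1$ and $\varepsilon<1/2$. For each $\alpha$ there is an equivariant $\rho$, consistent for $\mathrm{ES}_\alpha$ on $\mathcal C_m$, with $b^\pm(\varepsilon)<\infty$ at every law. As $\alpha\to0$, its sensitivities at $\Phi$ are $O((\log(1/\alpha))^{m-1/2})$. In contrast,*
$$\gamma_m\ge R(a)\sim\frac1{\alpha\sqrt{2\log(1/\alpha)}}.$$

*Proof.* Fix distinct $y_1,\dots,y_{2m}$ with $\varepsilon<\Phi(y_i)<1-\varepsilon$. Let $L_i$ be their Lagrange polynomials, and put
$$\lambda_i=\int L_i\,d\nu,\qquad \rho(G)=\sum_i\lambda_iQ_G(\Phi(y_i)).$$
Interpolation gives consistency. It also gives $\sum_i\lambda_i=1$, hence equivariance.

By (3), the biases are finite, and the sensitivities at $\Phi$ are at most $\sum_i|\lambda_i|/\varphi(y_i)$. This is $O(a^{2m-1})$, and $a\sim\sqrt{2\log(1/\alpha)}$. Finally, all Gauss nodes exceed $a$, the function $R$ increases, and $\varphi(a)\sim\alpha a$. □

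## 6 An example

Take the regulatory level $\alpha=2.5\%$. The first three moments of $\nu$ give, after rounding,
$$\rho_1^\star=\mathrm{VaR}_{0.97\%},\qquad \rho_2^\star=0.804\,\mathrm{VaR}_{1.50\%}+0.196\,\mathrm{VaR}_{0.123\%}.$$

| Procedure | Monotone | Consistent for ES on | $\gamma^+$ | Breakdown point |
|---|---|---|---|---|
| Historical ES | yes | integrable laws | $\infty$ | $0$ |
| Historical $\rho_2^\star$ | yes | $\mathcal C_2$ | $69.1$ | $0.12\%$ |
| Historical $\rho_1^\star$ | yes | $\mathcal C_1$ | $38.2$ | $0.97\%$ |
| Proposition 1, with $y_i=\pm1$ | no | $\mathcal C_1$ | $5.4$ | $15.9\%$ |

Table 1: Procedures for $\mathrm{ES}_{2.5\%}$ at the standard Gaussian law. No monotone procedure consistent on the same model has a smaller $\gamma^+$ than those in the two middle rows.

It is well known that $\mathrm{VaR}_{1\%}$ and $\mathrm{ES}_{2.5\%}$ nearly agree for Gaussian losses [15]. Corollary 1 adds an optimality statement. Up to this rounding of the level, historical 99% VaR is the monotone estimator of Gaussian 97.5% ES with the least worst-case bias.

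## 7 Discussion

### 7.1 Summary of main results

The comparison in [5] placed historical VaR first among six procedures. When $1/f$ is convex, it has the least Prohorov bias among all monotone equivariant procedures that report the same risk. At admissible Cornish–Fisher laws, and for small fractions of gross errors, Gauss quadrature gives the corresponding optimum. The growth $\gamma_m\sim(4/\alpha)\sqrt{m/3}$ measures the passage from the bounded sensitivity of VaR to the unbounded sensitivity of historical ES.

Theorem 3 makes no claim at laws that are not admissible. Theorem 5 determines the exponent of the best breakdown point only up to a constant factor. Our criteria also leave out sampling variance, which matters in practice: the second level of $\rho_2^\star$ calls for thousands of scenarios.

### 7.2 Re-examining monotonicity

Giving up subadditivity makes bounded sensitivity possible, but monotonicity then sets a floor of its own. For Gaussian ES this floor grows almost like $1/\alpha$. Extrapolation from central quantiles has sensitivity of order $\sqrt{\log(1/\alpha)}$.

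Extrapolation has a cost, which Gaussian plug-in estimators share [1]: making a scenario worse can reduce the capital requirement. The lower bounds show that this cost cannot be designed away. Under the assumptions of Theorems 1 and 3, a consistent procedure with less bias than our bounds must lower the reported risk on some data set when its losses increase.

## References

[1] Aichele M., Cialenco I., Jelito D., Pitera M. (2025) *Coherent estimation of risk measures.* arXiv:2510.05809.

[2] Bartl D., Eckstein S. (2024) *Optimal nonparametric estimation of the expected shortfall risk.* arXiv:2405.00357.

[3] Bassett G.W. (1991) *Equivariant, monotonic, 50% breakdown estimators.* The American Statistician 45, 135–137.

[4] Boudt K., Peterson B., Croux C. (2008) *Estimation and decomposition of downside risk for portfolios with non-normal returns.* Journal of Risk 11(2), 79–103.

[5] Cont R., Deguest R., Scandolo G. (2010) *Robustness and sensitivity analysis of risk measurement procedures.* Quantitative Finance 10, 593–606. Numbering follows Financial Engineering Report 2007-06, Columbia University.

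[6] Donoho D.L., Liu R.C. (1988) *The "automatic" robustness of minimum distance functionals.* Annals of Statistics 16, 552–586.

[7] Emmer S., Kratz M., Tasche D. (2015) *What is the best risk measure in practice? A comparison of standard measures.* Journal of Risk 18(2), 31–60.

[8] Freud G. (1976) *On the coefficients in the recursion formulae of orthogonal polynomials.* Proceedings of the Royal Irish Academy A 76, 1–6.

[9] He X., Simpson D.G. (1993) *Lower bounds for contamination bias: globally minimax versus locally linear estimation.* Annals of Statistics 21, 314–337.

[10] Huber P.J. (1981) *Robust Statistics.* Wiley.

[11] Iverson V., Kamath G., Mouzakis A., Smith A. (2026) *Robust statistical estimators with bounded empirical sensitivity.* arXiv:2605.21860.

[12] Karlin S., Studden W.J. (1966) *Tchebycheff Systems: With Applications in Analysis and Statistics.* Interscience.

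[13] Kou S., Peng X. (2016) *On the measurement of economic tail risk.* Operations Research 64, 1056–1072.

[14] Krätschmer V., Schied A., Zähle H. (2014) *Comparative and qualitative robustness for law-invariant risk measures.* Finance and Stochastics 18, 271–295.

[15] Li H., Wang R. (2023) *PELVE: Probability equivalent level of VaR and ES.* Journal of Econometrics 234, 353–370.

[16] Rychlik T., Zieliński R. (1987) *An asymptotically most bias-robust invariant estimator of location.* Lecture Notes in Mathematics 1233, Springer.

[17] Shapiro A., Li Y. (2026) *Statistical robustness and time consistency in risk averse optimization.* arXiv:2611.23640.

[18] Szegő G. (1975) *Orthogonal Polynomials*, 4th edition. American Mathematical Society.

[19] van Zwet W.R. (1964) *Convex Transformations of Random Variables.* Mathematisch Centrum, Amsterdam.
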